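# Federated Reinforcement Learning for the Worst-Off Agent: Near-Optimal Sample and Communication Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated reinforcement learning (FRL) seeks one shared policy that serves every agent. Under arbitrary heterogeneity, however, existing guarantees concern stationary points of the *average* return. We study the goal itself: globally maximizing the **smallest** return among $N$ agents, over mixtures of policies. For tabular environments with $S$ states, $A$ actions and horizon $H$, our algorithm **PFEDMM** finds an $\epsilon$-optimal mixture with $\tilde O((HS^2A+N)/\epsilon^2)$ episodes in total and $\tilde O(1/\epsilon)$ communication rounds. It needs no tuning and no assumption on heterogeneity or coverage. We prove that the episode count is optimal up to $H$ and logarithms, that attaining it can require $\Omega(1/\epsilon)$ rounds, and that without mixtures there is no speedup at all. The upper bound extends to general state spaces under the usual assumption on importance weights. The same arguments show that sample-optimal agnostic multi-distribution learning has worst-case round complexity $\tilde\Theta(1/\epsilon)$.

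## 1 INTRODUCTION

In FRL, agents that act in different environments train a common policy through a server (Jin et al., 2022). Existing global guarantees typically carry an error term that grows with the differences between the environments (Labbi et al., 2024; 2025). Momentum methods avoid this term but reach only stationary points (Wang et al., 2024). The starting point of this work, *Towards Federated Reinforcement Learning Free of Problem-Parameter-Based Tuning* (hereafter PFedPG), also removes stepsize tuning. It reports $O(\epsilon^{-3})$ trajectories and $O(\epsilon^{-2})$ rounds.

The stated aim of PFedPG is a policy that does well in every agent's environment. Its guarantee falls short of this aim in two ways. A stationary point of the average return can be far from optimal. Moreover, even the maximizer of the average can give some agents nothing.

Protecting every agent changes the problem. The server must discover which agents constrain the solution, and helping one of them may hurt another that looked satisfied. It can learn all $N$ environments separately, but then it loses the benefit of federation. This leads to our question:

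*How many episodes and rounds does it take to learn a shared policy that is optimal for the worst-off agent, when the environments are arbitrary?*

### 1.1 MAIN CONTRIBUTIONS

- **An algorithm.** PFEDMM uses $\tilde O((HS^2A+N)/\epsilon^2)$ episodes and $\tilde O(1/\epsilon)$ rounds (Theorem 4.3). The size of the environment is paid for once, and each additional agent costs only $\tilde O(\epsilon^{-2})$ episodes. The number of rounds does not depend on $S$, $A$ or $H$.

- **Lower bounds for arbitrary protocols.** Every protocol needs $\tilde\Omega((S^2A+N)/\epsilon^2)$ episodes (Theorem 4.4). With $R\lesssim1/\epsilon$ rounds it needs $\Omega(NSA/(R^4\epsilon^2))$ episodes, even if messages are unlimited (Theorem 4.5). If it must output a single stationary policy, it needs $\Omega(NSA/\epsilon^2)$ episodes (Theorem 4.6).

- **A consequence for supervised learning.** For $N$ distributions and VC dimension $d$, the optimal $\tilde O((d+N)/\epsilon^2)$ sample bound is attainable in $\tilde O(1/\epsilon)$ rounds, and in general $\Omega(1/\epsilon)$ rounds are necessary (Theorem 4.7).

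## 2 PROBLEM SETUP

**Reinforcement Learning.** An episode has at most $H$ steps. Rewards are nonnegative and may be random. The return, including any discounting, is normalized to lie in $[0,1]$.

A *tabular* environment has $A\ge2$ actions and at most $S$ states in total, arranged in at most $H$ layers. It starts in a fixed state $s_0$, and each transition moves to the next layer or ends the episode. A random initial state costs one extra step. A time-homogeneous MDP takes this form once the step index is added to the state.

**Worst-Agent FRL.** There are $N\ge2$ agents with common state and action spaces. Their transitions and rewards are unknown and unrelated. Let $\Pi$ be a finite policy class. In the tabular case, $\Pi$ consists of all deterministic stationary policies. A *mixture* $\mu\in\Delta(\Pi)$ draws a policy at the start of each episode, and $J_i(\mu)$ is its expected return for agent $i$. Define

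$$v^*=\max_{\mu\in\Delta(\Pi)}\ \min_{i\in[N]}J_i(\mu). \tag{1}$$

Let $\mu^*$ be a maximizer. We call $\mu$ *$\epsilon$-optimal* if $J_i(\mu)\ge v^*-\epsilon$ for every $i$. In the tabular case, a stochastic stationary policy is equivalent to the mixture that draws all its actions in advance, so (1) competes with those policies too.

**Protocols.** In each *round*, every agent receives all data from earlier rounds, runs episodes in its own environment, and uploads a message. Within a round, an agent may adapt its actions and its number of episodes to its own observations. Shared randomness is allowed.

An *$(\epsilon,n,R)$-protocol* is one that, on every instance and with probability at least $2/3$, returns an $\epsilon$-optimal mixture within $n$ episodes in total and $R$ rounds.

Throughout, $c$ and $C$ are positive absolute constants, and $\tilde O$ hides polylogarithmic factors, including those in the failure probability.

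## 3 ALGORITHM DEVELOPMENT

### 3.1 ALGORITHM DEVELOPMENT OF PFEDMM

PFEDMM searches for $v^*$ by bisection. For a candidate level $v\in[0,1]$ and a vector $u\in\mathbb R^N$, put

$$x_i(\mu)=J_i(\mu)-v,\qquad \psi(x)=x-\tfrac12x^2,\qquad F_u(\mu)=\sum_iu_i\,\psi(x_i(\mu)).$$

The function $\psi$ is increasing on $[-1,1]$, with values in $[-3/2,1/2]$.

Let $\epsilon_0=2^{-k_0}$ be the largest power of two that is at most $\epsilon/9$. Let $T=2^L$ be the smallest power of two that is at least $2\ln(10N)/\epsilon_0$. A *block* is an interval of the form $[a2^l,(a+1)2^l)\subseteq[0,T)$ with integers $a,l\ge0$.

The one-round subroutine $\mathrm{Estimate}(u,\alpha)$ of Section 3.2 approximates $F_u$ uniformly to within $\alpha$. It uses at most $\Gamma\|u\|_1^2/\alpha^2$ episodes, where $\Gamma$ is given in Lemma C.1.

---

**Algorithm 1** One attempt at level $v$

1. Set $w_0=(1/N,\dots,1/N)$.
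2. **For** $t=0,\dots,T-1$:
   - **For** $j=0,\dots,k_0$:
     - Mark $t$ as *$j$-active* and put $\alpha=2^{-j}/(L+1)$.
     - If $t$ is the first $j$-active time, set $\hat F_{t,j}=\mathrm{Estimate}(w_t,\alpha)$.
     - Otherwise, take the smallest block containing $t$ and an earlier $j$-active time. Let $p$ be its first $j$-active time. Set $\hat F_{t,j}=\hat F_{p,j}+\mathrm{Estimate}(w_t-w_p,\alpha)$.
     - Let $\mu_t$ maximize $\hat F_{t,j}$. If $\hat F_{t,j}(\mu_t)\ge2^{-j}$, leave the loop over $j$.
   - Each agent $i$ runs $T$ episodes of $\mu_t$. Let $\hat x_{t,i}$ be its average return minus $v$.
   - Set $w_{t+1,i}=w_{t,i}e^{-\hat x_{t,i}/2}/Z_t$, where $Z_t$ normalizes the weights.
3. **Return** $\frac1T\sum_t\mu_t$.

Abort if the calls to Estimate would use more than $40000\,\Gamma(L+1)^3T/\epsilon_0$ episodes.

---

**Constant Stepsize.** Multiplicative weights against a best response uses stepsize about $\epsilon$ and $\epsilon^{-2}$ iterations. The quadratic term in $\psi$ makes the response account for the next weight update. This allows stepsize $1/2$ and $\tilde O(1/\epsilon)$ iterations.

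**Accuracy on Demand.** If some mixture has a large value of $F_{w_t}$, a coarse estimate finds one. High accuracy is requested only when $\max_\mu F_{w_t}(\mu)$ is small.

**Variance Reduction on the Weights.** A fresh accurate estimate at every iteration would cost order $\epsilon^{-3}$ episodes. We estimate differences $F_{w_t}-F_{w_p}$ instead. The key fact is that the weights move slowly after precisely those times at which high accuracy is needed (Lemma C.2).

**Bisection.** Start with $[v_-,v_+]=[0,1]$ and an arbitrary stored mixture. Repeat the following $k_0$ times:

1. Run $\lceil\log_2(2k_0/\delta)\rceil$ independent attempts in parallel at the midpoint $v$.
2. Estimate every agent's return under each output to within $\epsilon_0$, using fresh episodes.
3. If some output has all estimates at least $v-7\epsilon_0$, store it and set $v_-=v$. Otherwise set $v_+=v$.

PFEDMM returns the last stored mixture.

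### 3.2 ALGORITHM DEVELOPMENT OF THE ESTIMATOR

Each agent can produce *local evaluations*, which are random functions $Y:\Pi\to[0,2]$ approximating $J_i$ with a prescribed error (Assumption 4.1). Estimate requests crude evaluations many times and accurate ones rarely.

Define $\varphi(y,y')=(y-v)\big(1-\frac{y'-v}2\big)$. This function is affine in each argument, so

$$\psi(x_i(\mu))=\sum_{\pi,\pi'}\mu(\pi)\mu(\pi')\,\varphi(J_i(\pi),J_i(\pi')). \tag{2}$$

Let $\varphi_i^{(l)}(\pi,\pi')=\varphi(Y(\pi),Y'(\pi'))$, where $Y,Y'$ are independent evaluations by agent $i$ with error $2^{-l}$. Put $\varphi_i^{(-1)}=0$.

If $\|u\|_1\le\alpha/2$, then $\mathrm{Estimate}(u,\alpha)$ returns zero. Otherwise, set

$$\eta=\frac{\alpha}{\|u\|_1},\qquad \Lambda=\lceil\log_2(5/\eta)\rceil,\qquad \iota=\ln\big(20|\Pi|^2(\Lambda+1)(k_0+1)T\big).$$

For $l=0,\dots,\Lambda$, let $\bar X_l$ be the average of $n_l=\lceil1000(\Lambda+1)^2\iota/(2^l\eta^2)\rceil$ independent copies of

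$$X_l=\operatorname{sign}(u_i)\big(\varphi_i^{(l)}-\varphi_i^{(l-1)}\big),\qquad i\sim|u|/\|u\|_1 .$$

The output is the function $\mu\mapsto\|u\|_1\sum_{\pi,\pi'}\mu(\pi)\mu(\pi')\sum_l\bar X_l(\pi,\pi')$. All requests are made in one round.

## 4 THEORETICAL ANALYSIS

**Assumption 4.1.** For every $\eta\in(0,1]$, each agent $i$ can use at most $C_{\rm ev}\eta^{-1}\log_2^2(2/\eta)$ episodes, without communication, to produce a random function $Y:\Pi\to[0,2]$ such that for each fixed $\pi$,

$$|\mathbb EY(\pi)-J_i(\pi)|\le\eta,\qquad \mathbb E(Y(\pi)-J_i(\pi))^2\le\eta .$$

The assumption holds automatically in our two settings.

**Proposition 4.2.** *Assumption 4.1 holds:*

*(a) in every tabular environment, with $C_{\rm ev}=O(HSA\log^2(HSA))$;*

*(b) on any state space, with $C_{\rm ev}=2(W+1)$, if the trajectory importance weights of all policies relative to a known reference policy exist and have variance at most $W$.*

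**Theorem 4.3.** *Under Assumption 4.1, for all $\epsilon,\delta\in(0,1/2)$, PFEDMM returns an $\epsilon$-optimal mixture with probability at least $1-\delta$. It uses*

$$\tilde O\!\left(\frac{C_{\rm ev}\log|\Pi|+N}{\epsilon^2}\right)\ \text{episodes}\qquad\text{and}\qquad O\!\left(\frac{\log N\,\log^2(1/\epsilon)}{\epsilon}\right)\ \text{rounds}.$$

*In the tabular case the episode count is $\tilde O((HS^2A+N)/\epsilon^2)$, and the only inputs are $N,S,A,H,\epsilon,\delta$.*

The next three theorems concern tabular environments.

**Theorem 4.4.** *If $S\ge C\log^3(SA)$, $H\ge\log_2S$ and $\epsilon\le c/\log S$, then every $(\epsilon,n,R)$-protocol has*

$$n\ge\frac c{\epsilon^2}\left(\frac{S^2A}{\log S}+N\right).$$

**Theorem 4.5.** *If $H\ge\log_2S$ and $2\le R+1\le\min\{N,\ S/8,\ 1/(16\epsilon)\}$, then every $(\epsilon,n,R)$-protocol has*

$$n\ge\frac{NSA}{1536\,(R+1)^4\,\epsilon^2}.$$

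**Theorem 4.6.** *Let $N\ge16$, $S\ge6\log_2N$, $H\ge\log_2(N^2S)$ and $\epsilon\le1/16$. Suppose the output must be one stationary, possibly stochastic, policy and need only compete with the best such policy. Then $n\ge cNSA/\epsilon^2$, for any number of rounds.*

For binary classification, let $J_i$ be the accuracy on agent $i$'s distribution, and count examples in place of episodes.

**Theorem 4.7.** *For every finite class of VC dimension $d\ge1$, whatever its cardinality, $\tilde O((d+N)/\epsilon^2)$ examples and $\tilde O(1/\epsilon)$ rounds suffice. Conversely, let $m=R+1$ satisfy $2\le m\le\min\{N,1/(50\epsilon)\}$ and $d\ge Cm\log m$. There is a class of VC dimension at most $d$ for which every $(\epsilon,n,R)$-protocol has $n\ge cNd/m^2$, even if it may output any randomized classifier.*

*Remark 4.8.* The round bounds are optimal up to logarithms. Take $A=2$, $S=\lceil\epsilon^{-5}\rceil$, $N=S^2$ and $H=\lceil\log_2S\rceil$. PFEDMM then uses $\tilde O(N\epsilon^{-2})$ episodes. By Theorem 4.5, a protocol with $R+1\le1/(16\epsilon)$ needs $N\epsilon^{-3}$. Taking $N=d=\lceil\epsilon^{-5}\rceil$ gives the same separation for classification.

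*Remark 4.9.* Theorem 4.3 also applies under the assumptions of PFedPG, which bound the score by $G$ and the importance-weight variance by $W$. Each $J_i$ is then $HG$-Lipschitz in $\theta\in\mathbb R^d$. Let $\Pi$ be an $\epsilon/(HG)$-net of a parameter ball. We obtain a $2\epsilon$-optimal mixture relative to the whole ball from $\tilde O(((W+1)d+N)/\epsilon^2)$ trajectories, with logarithmic dependence on the radius. This version needs upper bounds on $G$ and $W$.

*Remark 4.10.* The results have three limitations. The tabular episode bounds differ by a factor $H$. The server's maximization is not claimed to be efficient. Finally, we count rounds rather than bits and prove no privacy guarantee: the compact description of a local evaluation is the data that produced it.

## 5 COMPARISON WITH PRIOR WORKS

Table 1: Guarantees under arbitrary heterogeneity. Logarithms are omitted, as are problem constants in the first row.

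| Method | Target | Total samples | Rounds |
|---|---|---|---|
| Wang et al. (2024); PFedPG | stationary point of average return | $\epsilon^{-3}$ | $\epsilon^{-2}$ |
| **This paper**, bounded weights | worst-agent optimum | $((W+1)d+N)/\epsilon^2$ | $\epsilon^{-1}$ |
| **This paper**, tabular | worst-agent optimum | $(HS^2A+N)/\epsilon^2$ | $\epsilon^{-1}$ |
| Zhang et al. (2024) | worst-agent classification | $(d+N)/\epsilon^2$ | $\epsilon^{-2}$ |
| Haghtalab et al. (2025) | worst-agent classification | $(d+N)/\epsilon^2$ | $\sqrt N$ |
| **This paper** | worst-agent classification | $(d+N)/\epsilon^2$ | $\epsilon^{-1}$ |

**Worst-Case Objectives in RL.** Xu et al. (2026) learn a common policy from several offline sources through a rectangular relaxation of the worst-source objective. Corrado et al. (2026) pursue a worst-task objective by adaptive task sampling. To our knowledge, neither the minimax episode complexity nor the round complexity of (1) was known.

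**Multi-Distribution Learning.** The supervised analogue of (1) was studied by Blum et al. (2017) and Mohri et al. (2019). The additive sample bound is due to Haghtalab et al. (2022) for finite classes, and to Zhang et al. (2024) and Peng (2024) for VC classes. Zhang et al. also show that randomized outputs are needed, which Theorem 4.6 parallels.

Haghtalab et al. (2025) achieve $\tilde O(\sqrt N)$ rounds, which is better than our bound when $N<\epsilon^{-2}$. Their polynomial lower bounds on rounds concern an oracle model that abstracts existing algorithms. What is new in Theorem 4.7 is the $\tilde O(1/\epsilon)$ round bound and a matching lower bound for the learning problem itself.

## 6 CONCLUSIONS

A shared policy can be learned to global optimality for the worst-off agent, with no restriction on heterogeneity and an episode cost that is additive in the environment size and the number of agents. In general this requires mixtures and about $1/\epsilon$ rounds. The exact dependence on $H$ remains open, as does the exact number of rounds when $N$ is small relative to $1/\epsilon$.

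## A ADDITIONAL DISCUSSION ON RELATED WORKS

**Optimization.** Our weight update is a variant of the exponential multiplier method (Tseng & Bertsekas, 1993). Dyadic aggregation comes from continual counting (Dwork et al., 2010), and Arora et al. (2023) combined it with variance reduction. Zhang et al. (2024) introduced the idea of controlling sample cost through the movement of the weights. Lemma C.2 obtains such control at a constant stepsize. Estimate is a multilevel Monte Carlo scheme (Giles, 2008).

**Exploration and Lower Bounds.** Appendix D combines the learning rates of Jin et al. (2018), inverse-count bonuses (Ménard et al., 2021) and trajectory stitching (Fonteneau et al., 2010). It separates exploration from data collection, as Li et al. (2024) do. The $S^2A$ lower bound adapts moment-matching arguments for $L_1$ functionals (Cai & Low, 2011; Jiao et al., 2018).

## B USEFUL LEMMAS AND INEQUALITIES

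**Lemma B.1** (Jin et al., 2018, Lemma 4.1 and the identity preceding it). *Let $a_t=\frac{H+1}{H+t}$ and $a_t^j=a_j\prod_{k=j+1}^t(1-a_k)$. For $t,j\ge1$,*

$$\sum_{j=1}^ta_t^j=1,\qquad \max_{j\le t}a_t^j\le\frac{2H}t,\qquad \sum_{t\ge j}a_t^j=1+\frac1H .$$

**Lemma B.2** (Cai & Low, 2011, Lemma 1, with Bernstein's bound on polynomial approximation of $|t|$). *For each even $k\ge2$ there are laws $\nu_0,\nu_1$ on $[-1,1]$ whose first $k$ moments agree and for which $\mathbb E_{\nu_1}|t|-\mathbb E_{\nu_0}|t|\ge c/k$.*

We also use the following standard facts.

- If $\bar X$ averages $T$ i.i.d. variables in $[0,1]$, then
$$\mathbb Ee^{\lambda(\bar X-\mathbb E\bar X)}\le e^{\lambda^2/(8T)}. \tag{3}$$
- If $X$ is a sum of adapted indicators and $m$ is the sum of their conditional means, then
$$\Pr(X>2m+\ell)\le e^{-\ell},\qquad\Pr(X<m/2-\ell)\le e^{-\ell}. \tag{4}$$
- For $|a|\le1/4$, the KL divergence between $\mathrm{Ber}(1/2)$ and $\mathrm{Ber}(1/2+a)$, in either order, is at most $4a^2$.

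## C CONVERGENCE ANALYSIS FOR PFEDMM

**Lemma C.1.** *Conditionally on the past, each call to Estimate in Algorithm 1 has uniform error at most $\alpha$ with probability at least $1-\frac1{10(k_0+1)T}$. It uses at most $\Gamma\|u\|_1^2/\alpha^2$ episodes, where $\Gamma=C\,C_{\rm ev}L^5\log(|\Pi|T)$.*

*Proof.* The case $\|u\|_1\le\alpha/2$ follows from $|\psi|\le3/2$. Otherwise $\eta<2$ and $5/\eta\le2^\Lambda\le10/\eta$.

On $[0,2]^2$ we have $|\varphi|\le3$, and the partial derivatives are bounded by $3/2$ and $1$. By independence, $\mathbb E\varphi(Y(\pi),Y'(\pi'))=\varphi(\mathbb EY(\pi),\mathbb EY'(\pi'))$. As an estimate of $\varphi(J_i(\pi),J_i(\pi'))$, therefore, $\varphi_i^{(l)}$ has bias at most $2.5\cdot2^{-l}$ and mean squared error at most $7\cdot2^{-l}$. Hence $|X_l|\le6$ and $\mathbb EX_l^2\le42\cdot2^{-l}$.

Bernstein's inequality and a union bound over $(\pi,\pi',l)$ give, with the stated probability,

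$$|\bar X_l-\mathbb EX_l|\le\sqrt{\frac{84\cdot2^{-l}\iota}{n_l}}+\frac{8\iota}{n_l}\le\frac\eta{2(\Lambda+1)} .$$

The expectations telescope, leaving a bias of at most $2.5\cdot2^{-\Lambda}\le\eta/2$. The accuracy claim follows from (2).

Rounding up at most doubles $n_l$. The cost is thus at most

$$\sum_l4n_lC_{\rm ev}2^l(l+1)^2=O\big(C_{\rm ev}\,\iota\,(\Lambda+1)^5/\eta^2\big).$$

Every call has $\eta\ge1/(2T(L+1))$, so $\Lambda=O(L)$ and $\iota=O(\log(|\Pi|T))$. ∎

Now fix $v\le v^*$. Consider the *ideal run*, which has no abort rule and in which every inaccurate output of Estimate is replaced by the exact function.

The block used at time $p$ is strictly larger than the block used at time $t$, because $p$ is the first $j$-active time in the latter. So $\hat F_{t,j}$ is a sum of at most $L+1$ estimates and is $2^{-j}$-accurate. This has two consequences:

$$F_{w_t}(\mu_t)\ge-2\epsilon_0,\qquad\qquad t\text{ is }j\text{-active}\ \Longrightarrow\ \max_\mu F_{w_t}(\mu)\le4\cdot2^{-j}. \tag{5}$$

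For the first, a passed test gives $F_{w_t}(\mu_t)\ge0$. If no test passes, $\mu_t$ maximizes an $\epsilon_0$-accurate estimate, and $F_{w_t}(\mu^*)\ge0$. The second follows from the failed test at $j-1$, or from $\psi\le1/2$ when $j=0$.

Let $\mathcal F_t$ contain everything before the agents run $\mu_t$. For $|x|\le1$ we have $e^{-x/2}\le1-\psi(x)/2$. Together with (3), (5) and $1/T\le\epsilon_0$, this gives

$$\mathbb E[Z_t\mid\mathcal F_t]\le e^{1/(32T)}(1+\epsilon_0)\le e^{2\epsilon_0}. \tag{6}$$

**Lemma C.2.** *In the ideal run, fix a time $s$ and condition on $\mathcal F_s$. Suppose that $\max_\mu F_{w_s}(\mu)\le h$, where $h\ge\epsilon_0$. Then every stopping time $\tau$ with $s<\tau\le\min\{s+r,T\}$ satisfies*

$$\mathbb E\|w_\tau-w_s\|_1^2\le416\,rh .$$

### C.1 PROOF OF LEMMA C.2

The left side is at most $4$, so assume $rh\le1$. Write $\langle f\rangle=\sum_iw_{s,i}f_i$, and define

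$$U_i=\exp\Big(-\frac14\sum_{t=s}^{\tau-1}\hat x_{t,i}\Big),\qquad \xi_i=\frac14\sum_{t=s}^{\tau-1}\big(\hat x_{t,i}-x_i(\mu_t)\big).$$

Then $w_{\tau,i}\propto w_{s,i}U_i^2$. We show that $U$ is close to $1$ by bounding its second moment from above and its first moment from below.

**Second moment.** We have $\langle U^2\rangle=\prod_{t=s}^{\tau-1}Z_t$. By (6) and optional stopping,

$$\mathbb E\langle U^2\rangle\le e^{2r\epsilon_0}\le1+7rh. \tag{7}$$

**First moment.** Let $k=\tau-s$, let $\bar\mu$ be the average of $\mu_s,\dots,\mu_{\tau-1}$, and put $y_i=x_i(\bar\mu)$. Then $U_ie^{\xi_i}=e^{-ky_i/4}$. Bernoulli's inequality, and the bound $1-e^{-z}\le z-z^2/4$ for $|z|\le1/4$, give

$$1-e^{-ky_i/4}\le k(1-e^{-y_i/4})\le2k\,\psi(y_i/8).$$

The mixture $\mu'=\frac18\bar\mu+\frac78\mu^*$ satisfies $x_i(\mu')\ge y_i/8$, since $v\le v^*$. As $\psi$ is increasing, $\langle\psi(y/8)\rangle\le F_{w_s}(\mu')\le h$. On every sample path, therefore,

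$$\langle Ue^\xi\rangle\ge1-2rh. \tag{8}$$

**Removing the noise.** Let $D=\langle(U-1)^2\rangle=\langle U^2\rangle+1-2\langle U\rangle$. Substitute

$$U=Ue^\xi-(U-1)(e^\xi-1)-(e^\xi-1)$$

in the last term. Using (8) and $2ab\le a^2/2+2b^2$, we obtain

$$D\le\langle U^2\rangle-1+4rh+\tfrac12D+2\langle e^{2\xi}-e^\xi\rangle .$$

Each $\xi_i$ is a stopped martingale with mean zero, so $\mathbb Ee^{\xi_i}\ge1$. By (3) and optional stopping, $\mathbb Ee^{2\xi_i}\le e^{r/(32T)}\le1+rh$. With (7), this yields $\mathbb ED\le26rh$.

Finally, $\sqrt{w_\tau}$ is the normalization of the vector $(\sqrt{w_{s,i}}\,U_i)_i$, which lies at distance $\sqrt D$ from the unit vector $\sqrt{w_s}$. Normalizing at most doubles this distance. By Cauchy–Schwarz,

$$\|w_\tau-w_s\|_1\le2\|\sqrt{w_\tau}-\sqrt{w_s}\|_2\le4\sqrt D .$$

Squaring and taking expectations proves the lemma. ∎

### C.2 PROOF OF THEOREM 4.3

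**Cost of an ideal run.** Fix $j$ and a block of length $r$. This block is used at most once. If it is used, $p$ is the first $j$-active time in its left half and $t$ is the first in its right half.

Condition on the history at $p$. Apply Lemma C.2 with $h=4\cdot2^{-j}$, as (5) permits, and with $\tau=t$, or the end of the block if no such $t$ exists. The block contributes at most $1664\,r2^{-j}$ to the expected sum of $\|u\|_1^2$ over all calls.

There are $L$ block lengths $r\ge2$, with $T/r$ blocks of each. Adding the first call for each $j$, the expected cost of Estimate is at most

$$\Gamma(L+1)^2\sum_{j=0}^{k_0}4^j\big(1+1664\,LT2^{-j}\big)\le4000\,\Gamma(L+1)^3\,T/\epsilon_0 .$$

The abort threshold is therefore exceeded with probability at most $1/10$.

**Accuracy of an ideal run.** By (6), the quantity

$$\prod_{t<T}Z_t=\frac1N\sum_i\exp\Big(-\frac12\sum_t\hat x_{t,i}\Big)$$

has mean at most $e^{2\epsilon_0T}$. By Markov's inequality, with probability at least $9/10$ every agent has

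$$\frac1T\sum_t\hat x_{t,i}\ge-4\epsilon_0-\frac{2\ln(10N)}T\ge-5\epsilon_0 .$$

By Azuma's inequality over each agent's $T^2$ returns, $\frac1T\sum_t(\hat x_{t,i}-x_i(\mu_t))\le\epsilon_0$ for all $i$, except with probability $Ne^{-2T^2\epsilon_0^2}\le1/10$.

By Lemma C.1, some estimate is replaced with probability at most $1/10$. So if $v\le v^*$, a real attempt gives every agent a return of at least $v-6\epsilon_0$ with probability at least $3/5$.

**Bisection.** With probability at least $1-\delta/2$, every tested level $v\le v^*$ has a successful attempt. With $\tilde O(\epsilon_0^{-2})$ validation episodes per agent and output, all validations are accurate with probability at least $1-\delta/2$. On these events $v_+\ge v^*$ throughout, and the stored mixture gives every agent at least $v_--8\epsilon_0$. At the end $v_+-v_-=\epsilon_0$, so the output is $9\epsilon_0$-optimal.

At any level, an attempt uses at most $(k_0+2)T$ rounds and $NT^2+\tilde O(\Gamma/\epsilon^2)$ episodes. There are $k_0$ bisection steps, which gives both bounds. For the tabular case, use Proposition 4.2(a) and $\log|\Pi|\le S\log A$. ∎

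## D PROOF OF PROPOSITION 4.2

For (b), let $\bar Y(\pi)$ average the importance-weighted returns of $\lceil(W+1)/\eta\rceil$ reference episodes. It is unbiased and has variance at most $\eta$. Put $Y=\min\{2,\bar Y\}$. Clipping does not increase the squared error. It creates a bias of at most $\eta$, because $(\bar Y-2)_+\le(\bar Y-J_i)^2$.

For (a), fix an agent and omit its index. Write $z=(s,a)$, and let $P_zf$ be the expectation of $f$ at the next state. All value functions below vanish after termination. Choose an integer $K=O(HSA\,\eta^{-1}\log^2(HSA/\eta))$ such that

$$K\ge800\,HSA\,\ell^2/\eta,\qquad\text{where }\ell=\ln(16SAK/\eta).$$

**Step 1: Exploration.** Run $K$ episodes. Before episode $k$, suppose that $z$ has been visited $t=n_k(z)$ times, in episodes $k_1,\dots,k_t$, with next states $s'_1,\dots,s'_t$. Set $Q_k(z)=1$ if $t=0$, and otherwise set

$$Q_k(z)=\min\Big\{1,\ \frac{18H\ell}t+\sum_{j=1}^ta_t^jV_{k_j}(s'_j)\Big\}.$$

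Here $V_k(s)=\max_aQ_k(s,a)$, and episode $k$ follows a deterministic greedy policy $\pi_k$.

Sum $V_k$ over the states visited in one layer. Each pair $(z,t)$ occurs at most once. By Lemma B.1, the sum is at most that layer's bonuses $18H\ell/\max\{1,t\}$ plus $1+1/H$ times the corresponding sum for the next layer. Unrolling gives

$$\sum_{k=1}^KV_k(s_0)\le e\cdot18H\ell\cdot SA(2+\ln K)\le50HSA\ell^2. \tag{9}$$

**Step 2: Coverage.** Put $q_k(z)=\min\{1,16\ell/n_k(z)\}$, and define recursively

$$\Phi_k(s)=\max_a\min\{1,\ q_k(s,a)+P_{s,a}\Phi_k\}.$$

This function is determined before episode $k$ and is nonincreasing in $k$.

Let $g(y)=-\ln(1-y/2)$. On $[0,1]$ it is increasing and $1$-Lipschitz, with $y/2\le g(y)\le1$. We claim that $V_k\ge g(\Phi_k)$ for all $k\le K$, except with probability $\eta/16$.

Fix $(z,t)$. The ratio

$$\rho_j=\frac{1-\Phi_{k_j}(s_j')/2}{1-P_z\Phi_{k_j}/2}$$

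has conditional mean one. We set $\rho_j=1$ if the $j$th visit never occurs. The exponents $b_j=ta_t^j/(2H)$ lie in $[0,1]$, so Jensen's inequality gives $\mathbb E\prod_{j\le t}\rho_j^{b_j}\le1$. By Markov's inequality and a union bound, except with probability $SAKe^{-\ell}=\eta/16$, every $(z,t)$ that occurs satisfies

$$\sum_ja_t^j\,g(\Phi_{k_j}(s_j'))\ge\sum_ja_t^j\,g(P_z\Phi_{k_j})-\frac{2H\ell}t .$$

On this event, induction on $k$ and the monotonicity of $\Phi_k$ give

$$Q_k(z)\ge\min\{1,\ q_k(z)+g(P_z\Phi_k)\}\ge g\big(\min\{1,\ q_k(z)+P_z\Phi_k\}\big).$$

This proves the claim. Combining it with (9), we get $\Phi_{K+1}(s_0)\le100HSA\ell^2/K\le\eta/8$.

Write $n=n_{K+1}$. Call $z$ *poor* if $n(z)\le16\ell$ and *rich* otherwise. Backward induction and Jensen's inequality show that $\mathbb E^\pi\min\{1,\sum_hq_{K+1}(z_h)\}\le\Phi_{K+1}(s_0)$ for every policy $\pi$. Consequently,

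$$\Pr{}^\pi(\text{visit a poor pair})\le\frac\eta8,\qquad \Pr{}^\pi(\text{visit }z)\le\frac{\eta\,n(z)}{128}\quad\text{for rich }z. \tag{10}$$

**Step 3: Replay.** Run $\pi_1,\dots,\pi_K$ once more. Store the $n'(z)$ reward and next-state observations made at each $z$.

To evaluate $\pi$, simulate $M=\lceil1/\eta\rceil$ episodes together, one layer at a time. Each visit to $z$ takes the next unused observation at $z$. An episode that finds none is *stuck* and scores zero. Let $Y(\pi)$ be the average score.

For the analysis, complete each stuck episode with fresh draws from the environment, and let $\bar Y(\pi)$ be the average completed return. Given Step 1 and all earlier layers, the numbers of stored observations in the current layer are fixed. The observations themselves are then independent and have the correct laws. So, given Step 1, the $M$ completed episodes are independent episodes of $\pi$. In particular, $\bar Y$ has mean $J(\pi)$ and variance at most $\eta/4$.

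It remains to bound the effect of stuck episodes. Both $n(z)$ and $n'(z)$ have conditional means summing to $\sum_k\Pr^{\pi_k}(\text{visit }z)$. Apply (4) to both counts, and also to the completed episodes using (10) and $M\le2/\eta$. Except with additional probability $3SAe^{-\ell}\le\eta/16$, every rich $z$ satisfies

$$n'(z)\ge\frac{n(z)}4-\frac{5\ell}4\ge\frac{n(z)}8,\qquad \#\{\text{completed episodes visiting }z\}\le\frac{n(z)}{32}+\ell\le\frac{n(z)}8 .$$

In that case only episodes that visit a poor pair can be stuck. Adding the failure probabilities to the first bound in (10) gives $\mathbb E(\bar Y-Y)\le\eta/4$.

Since $0\le\bar Y-Y\le1$, the bias of $Y$ is at most $\eta/4$, and its mean squared error is at most $2(\eta/4)+2(\eta/4)=\eta$. The construction uses $2K$ episodes. ∎

## E PROOFS OF THE LOWER BOUNDS

A *tree* is a deterministic binary tree with $\lambda$ leaves, where $\lambda$ is a power of two. It has $2\lambda-1$ states and $X=\lambda A$ *arms*, namely the leaf–action pairs. Where only two actions are specified, the others duplicate one of them.

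We serialize each protocol by running its agents one after another within a round, and we halt it after $n$ episodes or $R$ rounds. Agents do not interact within a round, so the success probability remains at least $2/3$.

### E.1 PROOF OF THEOREM 4.4

**The term $N/\epsilon^2$.** Use one state and two actions. In the null instance all rewards are $\mathrm{Ber}(1/2)$. In the alternative, a uniformly random agent has mean $1/2-4\epsilon$ on a uniformly random action.

An $\epsilon$-optimal mixture gives the other action probability at least $3/4$. Under the null, the output is independent of the random choices, so this event has probability at most $1/2$. Pinsker's inequality and the KL chain rule give $1/18\le64\epsilon^2n/N$.

**The term $S^2A/\epsilon^2$.** Let $\lambda=D$ be the largest power of two that is at most $S/4$. A tree is followed by states $(j,b)\in[D]\times\{\pm1\}$. Each agent has a known type $\sigma\in\{\pm1\}$, and both types occur. From arm $x$, type $\sigma$ moves to $(j,b)$ with probability $(1+\sigma bu_{x,j})/(2D)$. There, action $a\in\{\pm1\}$ earns $(1+\sigma a)/2$.

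A deterministic policy with arm $x$ and final actions $a_{j,b}$ has return

$$\frac12+\frac\sigma{4D}\sum_{j,b}a_{j,b}+\frac1{4D}\sum_{j,b}b\,a_{j,b}\,u_{x,j}.$$

Put $m_x=D^{-1}\sum_j|u_{x,j}|$. The average of the two types' returns is at most $(1+m_x)/2$. The choice $a_{j,b}=b\operatorname{sign}(u_{x,j})$, with $\operatorname{sign}(0)=1$, gives this value to both types. An $\epsilon$-optimal mixture therefore satisfies $\mathbb E_\mu m_x\ge\max_xm_x-2\epsilon$.

Apply Lemma B.2 with the smallest even $k\ge\log_2(8D)$. Let $\gamma\ge c/k$ be the resulting gap, and put $\zeta=8\epsilon/\gamma\le1$. Choose $x^*$ uniformly. Draw the values $u_{x,j}/\zeta$ independently, from $\nu_1$ if $x=x^*$ and from $\nu_0$ otherwise.

By Hoeffding's inequality, all $m_x/\zeta$ are within $\gamma/8$ of their means, except with probability $2Xe^{-D\gamma^2/32}\le0.01$. On that event $m_{x^*}$ leads by at least $6\epsilon$, so an $\epsilon$-optimal mixture gives $x^*$ mass at least $2/3$. The protocol thus identifies $x^*$ with probability at least $0.65$.

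An episode at arm $x$ reveals only one draw of $(j,\beta)$, where $\beta=\sigma b$, from the law $(1+\beta u_{x,j})/(2D)$. We claim that the laws of $n_0=\lfloor Dk/(4e\zeta^2)\rfloor$ draws under the two priors are within total variation distance $1/8$.

Condition on the indices $j$, which are uniform under both priors. Signs at different indices are then independent. If an index occurs $r$ times, the density of its signs relative to the uniform law is

$$\sum_{I\subseteq[r]}\zeta^{|I|}\,\mathbb E[t^{|I|}]\prod_{l\in I}\beta_l .$$

By moment matching and orthogonality, the two densities have squared $L^2$ distance at most $4\sum_{s>k}\binom rs\zeta^{2s}$. Since $\mathbb E\binom rs\le(en_0/(sD))^s$, the expectation of this bound is at most $4\sum_{s>k}4^{-s}$. Each index therefore contributes at most $2^{-k}$ to the total variation distance. The claim follows from $D2^{-k}\le1/8$.

Draw each arm's observations in advance. Consider the event that the protocol names $x^*$ or requests more than $n_0$ draws from it. This event depends on arm $x^*$ only through its first $n_0$ draws. If all arms use $\nu_0$, its probability is at most $1/X+n/(X(n_0+1))$. Hence

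$$0.65\le\frac18+\frac1X+\frac n{X(n_0+1)} .$$

As $X\ge8$, we obtain $n\ge0.4X(n_0+1)\ge cS^2A/(\epsilon^2\log S)$. ∎

### E.2 PROOF OF THEOREM 4.5

The instance is a chain in which helping one agent hurts another, hidden agent.

Let $m=R+1$ and $a=4m\epsilon\le1/4$. Build $m$ trees, with $\lambda$ the largest power of two that is at most $S/(2m)$. Each has $X\ge\max\{8,SA/(4m)\}$ arms. Groups $2,\dots,m$ contain $N_0=\lfloor N/m\rfloor$ agents each, and the remaining agents form group 1. Independently and uniformly, choose an arm $x_j^*$ in each tree and an agent $i_j$ in each group $j\ge2$.

Rewards are Bernoulli and are paid at the arms.

- Agents in group 1 enter tree 1. Their mean reward is $1/2$ at $x_1^*$ and $1/2-a/2$ elsewhere.
- Agents in group $j\ge2$ enter tree $j-1$ or tree $j$ with equal probability. Their mean reward is $1/2$, except that $i_j$ has mean $1/2-a$ at $x^*_{j-1}$ and $1/2+a$ at $x_j^*$.

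Let $p_j$ be the probability that a mixture selects $x_j^*$ in tree $j$, and put $p_0=1$. Group 1 (for $j=1$) and agent $i_j$ (for $j\ge2$) have return $\frac12+\frac a2(p_j-p_{j-1})$. Selecting every $x_j^*$ gives all agents $1/2$. So an $\epsilon$-optimal mixture has

$$p_m\ge1-2m\epsilon/a=1/2 .$$

Serialize each round in the group order $m,m-1,\dots,1$. Let $\mathbb P$ be the joint law of the secrets and the transcript. Let $\mathbb Q$ be the corresponding law when each $i_j$ receives $\mathrm{Ber}(1/2)$ rewards in rounds $1,\dots,j-1$.

Under $\mathbb Q$, the first $t$ rounds depend only on secrets with index at most $t$. In round $j-1$, group $j$ runs before any group that can receive informative rewards. All episodes of group $j$ in rounds $1,\dots,j-1$ are therefore independent of $(i_j,x_{j-1}^*,x_j^*)$.

Each such episode is run by $i_j$ and ends at a secret arm with probability $1/(N_0X)$. These are the only episodes whose reward laws differ under $\mathbb P$ and $\mathbb Q$. The chain rule gives

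$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le\frac{4a^2n}{N_0X}.$$

There are only $m-1$ rounds, so under $\mathbb Q$ the output is independent of $x_m^*$. Thus $\mathbb Q(p_m\ge1/2)\le2/X\le1/4$, whereas $\mathbb P(p_m\ge1/2)\ge2/3$. By Pinsker's inequality, the divergence is at least $1/3$. Hence

$$n\ge\frac{N_0X}{12a^2}\ge\frac{NSA}{1536\,m^4\epsilon^2}.\qquad∎$$

### E.3 PROOF OF THEOREM 4.6

Let $r=\lfloor\log_2N\rfloor-1$. For $l=1,\dots,r$, use a layer $\{c_l\}$ followed by a layer $\{d_{l,0},d_{l,1}\}$. After these layers, place a tree with $S/8\le\lambda\le S/4$. For a stationary policy, let $p_l$ and $q_{l,b}$ be the probabilities of action 1 at $c_l$ and $d_{l,b}$. There are three kinds of agents.

- *Two equalizers for each $l$* reach $d_{l,b}$, with $b$ uniform, regardless of their earlier actions. One earns 1 for playing $b$ there, and the other for playing $1-b$. Their returns are $\frac12\pm\frac12(q_{l,1}-q_{l,0})$.
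- *A checker* moves from $c_l$ to $d_{l,b}$ on action $b$, and continues only if it repeats $b$. It earns $1/2$ for passing all $r$ stages and zero otherwise.
- *An agent for each $y\in\{0,1\}^r$* enters the tree if it plays $y_l$ at every $c_l$. Otherwise it stops with reward $1/2$. Its arms have Bernoulli rewards with mean $1/2-4\epsilon$, except that one uniformly random agent–arm pair $(y^*,x^*)$ has mean $1/2$.

Any remaining agents copy the checker. The deterministic policy encoding $(y^*,x^*)$ gives everyone $1/2$.

Consider an $\epsilon$-optimal stationary policy. The equalizers force $|q_{l,1}-q_{l,0}|\le2\epsilon$. The checker then passes stage $l$ with probability at most $1-(1-2\epsilon)\min\{p_l,1-p_l\}$. It must pass all stages with probability at least $1-2\epsilon$, so

$$\sum_l\min\{p_l,1-p_l\}\le\frac{-\ln(1-2\epsilon)}{1-2\epsilon}\le\frac14 .$$

Thus exactly one agent $y$ enters the tree with probability at least $3/4$. Its return is at least $1/2-\epsilon$ only if $y=y^*$ and the policy selects $x^*$ with probability at least $2/3$. A successful output therefore identifies $(y^*,x^*)$.

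In the instance with no exceptional pair, this happens with probability at most $1/(2^rX)\le1/8$. Pinsker's inequality and the chain rule give $1/2\le64\epsilon^2n/(2^rX)$. Since $2^rX\ge NSA/32$, the theorem follows. ∎

## F PROOF OF THEOREM 4.7

**Upper bound.** Implement Estimate by repeatedly drawing an agent $i\sim|u|/\|u\|_1$ and two independent examples from it. Apply $\operatorname{sign}(u_i)\varphi$ to the correctness of $\pi$ on the first example and of $\pi'$ on the second. This estimate is bounded and unbiased.

By Sauer's lemma, the pairs $(\pi,\pi')$ produce at most $(n+1)^{2d}$ patterns on $n$ draws. Uniform convergence then gives Lemma C.1 with $\Gamma=\tilde O(d)$. The rest of Appendix C is unchanged.

**Lower bound.** Use the groups, hidden agents and serialization of Section E.2. Let $D=\lfloor d/m\rfloor$. The domain is $\{*\}\cup([m]\times\mathbb F_2^D)$. The classifiers are given by $f_x(*)=0$ and $f_x(j,z)=\langle x_j,z\rangle$, for $x\in(\mathbb F_2^D)^m$. There are at most $2^d$ of them. Draw $x^*$ uniformly.

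An agent in group $j\ge2$ draws one of $(j,z)$, $(j-1,z)$ and $*$ with equal probability, with $z$ uniform. The point $*$ has label 0. The other labels are uniform, except that $i_j$ uses $\langle x_j^*,z\rangle$ and $1+\langle x_{j-1}^*,z\rangle$, respectively. An agent in group 1 draws $(1,z)$ with label $\langle x_1^*,z\rangle$ with probability $1/3$. Otherwise it draws $*$ with a uniform label.

The classifier $f_{x^*}$ has accuracy $2/3$ for everyone. Let $p_j$ be the output's rate of agreement with $f_{x^*}$ on the points $(j,z)$, and put $p_0=1$. The accuracy for group 1 or agent $i_j$ is at most $(2+p_j-p_{j-1})/3$. Success therefore requires $p_m\ge1-3m\epsilon\ge0.94$.

Call the first $q=\lfloor D/4\rfloor$ examples of each agent in groups $2,\dots,m$ its *preview*. The hidden agents' previews impose at most $2q$ linear constraints on each $x_j^*$. Except with probability $m2^{2q-D}\le0.01$, these constraints are linearly independent, and then their labels are independent and uniform. Up to total variation distance $0.01$, we may therefore generate the instance in this order:

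1. Draw all previews as if no agent were hidden.
2. Draw the identities $i_j$.
3. Draw each $x_j^*$ uniformly subject to the constraints from the previews of $i_j$ and $i_{j+1}$, where these agents exist. If the constraints are inconsistent, draw it uniformly.

Now modify this process so that, before round $j$, agent $i_j$ draws examples beyond its preview as an ordinary member of its group would. In the modified process, the first $t$ rounds depend only on the identities with index at most $t+1$. The behavior of group $j$ before round $j$ is thus independent of $i_j$. At most $n/q$ agents go beyond their previews, so the two processes differ with probability at most $n/(qN_0)$.

In the modified process, given the transcript and everything else, $x_m^*$ is uniform on an affine subspace of codimension at most $q$. Hence $\mathbb Ep_m\le\frac12+2^{q-D}\le0.51$. By Markov's inequality, the success probability is at most $0.55$. We conclude that

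$$\frac23\le0.55+0.01+\frac n{qN_0},$$

which gives $n\ge qN_0/10\ge cNd/m^2$. ∎
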